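# Incompressible Efficient Private Local Randomizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The report of an $\varepsilon$-locally differentially private (LDP) randomizer carries $O(\varepsilon)$ bits of information about its input, however long the report is. Feldman and Talwar used this fact to replace reports by seeds of a pseudo-random generator. Their scheme evaluates the density of the randomizer, and does so about $e^\varepsilon$ times. We ask whether a client that can only afford to run the randomizer can still shorten its message.

We show that in general it cannot. Under the decisional Diffie–Hellman assumption, for all constants $\varepsilon,\gamma>0$, there is a frequency estimation problem that an efficient $\varepsilon$-LDP randomizer solves with error $O(\sqrt n)$ using $N$-bit reports, while every efficient protocol with $N-N^\gamma$ bits per user has the trivial error $n/2$. This holds even for interactive, non-private protocols. For randomizers whose densities are efficiently computable, we show under further assumptions that saving $N^\gamma$ bits can take time $e^{(1-o(1))\varepsilon}$. Finally, we prove that a separation like our first one implies oblivious transfer.

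## 1 Introduction

We study the communication needed to collect statistics from user devices under local differential privacy. Each user applies a randomizer $\mathcal R\colon X\to Y$ to their input and sends the result to a server. Privacy means that changing the input changes the probability of any report by a factor of at most $e^\varepsilon$. All report distributions are therefore close to a single reference distribution $\rho$. So instead of sending a report, a user can point to a suitable one among a few samples from $\rho$.

Feldman and Talwar [FT21] turned this idea into a general compression theorem. Their client generates samples from $\rho$ with a pseudo-random generator (PRG), selects one by rejection sampling, and sends its seed. The loss in privacy is negligible, and efficient tests cannot tell the decoded report from a true one. With an exponentially strong PRG, the message length is logarithmic in the running times of the rejection sampler and of the tests.

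The result is usually summarized by saying that every efficient LDP algorithm can be compressed. But the running time in the theorem is that of the rejection sampler, and it can exceed that of $\mathcal R$ for two reasons. The sampler has to compute the density ratio $\Pr[\mathcal R(x)=y]/\rho(y)$, and it has to try about $e^\varepsilon$ candidates. Either cost could be an artifact of the method. Another scheme might use the code of $\mathcal R$, settle for halving the report, or replace the protocol altogether. This leads to our question: *how much communication can be saved in time polynomial in that of the randomizer itself?*

### 1.1 Our contribution

In the worst case, essentially none can be saved. Our main result (Theorem 4.3 and Corollary 4.4) concerns frequency estimation when users hold their items in encoded form. For every constant $\varepsilon$, a polynomial-time $\varepsilon$-LDP randomizer with $N$-bit reports solves this problem with the variance of RAPPOR. Assume that the decisional Diffie–Hellman (DDH) problem is hard for polynomial time. Then no polynomial-time protocol with $N-N^\gamma$ bits per user does better than ignoring the data. The protocol may use shared randomness, any polynomial number of users, any number of rounds and unlimited messages from the server. It need not be private. In contrast, computationally unbounded users need only one bit each.

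The randomizer is the generalized PI-RAPPOR algorithm of [FT21], carried out in the exponent of a group. A user's item $z\in\mathbb F_p^d$ is given as the solution of $d$ linear equations, and the report is a random combination of them with a noisy constant term. The equations have full rank, which makes the report private against unbounded adversaries. An efficient protocol, however, cannot tell this system from one of rank one, in which the user knows a single random equation. Allowing the server to check that equation later requires sending nearly all of it. Thus the privacy proof and the lower bound concern two different input distributions, and DDH connects them. In particular, the reduction never guesses the message, so the lower bound can be any polynomial in the security parameter and in the length of a PRG seed.

In this example the densities are hard to compute. In Section 5 we make them easy and show that the factor $e^\varepsilon$ is also necessary. In a group with a pairing, the same randomizer has exactly computable densities and still has no polynomial-time compression (Theorem 5.1). Using obfuscation we obtain the tight exponent: saving $N^\gamma$ bits is as hard as circuit satisfiability on about $\varepsilon/\ln 2$ variables (Corollary 5.3). If exhaustive search is essentially optimal for that problem, there is a sharp threshold. In time about $e^\varepsilon$ the report shrinks to a seed, and in time $e^{(1-\delta)\varepsilon}$ it does not shrink by one percent.

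Compression in [FT21] needs only a PRG, whereas our lower bounds use public-key assumptions. In Section 6 we show that for the main result this is unavoidable. If an efficient LDP randomizer lets the server test whether an input matches a query, and no efficient one-bit protocol does, then oblivious transfer exists.

These results are consistent with the formal theorems of [FT21], and do not affect the randomizers treated there. Our hard inputs are cryptographic objects, and our randomizers are private on a domain of well-formed inputs. Remark 4.5 discusses this restriction.

### 1.2 Related Work

Rejection sampling was used to shorten private reports by Mishra and Sandler [MS06], Bassily and Smith [BS15], and Bun, Nelson and Stemmer [BNS19]. Bassily and Smith state explicitly that their transformation is efficient when the probabilities of reports can be computed. The later schemes of Shah et al. [SCBKT22] and Liu et al. [LCOL24] also evaluate densities and have exponential running time. Bang and Lee [BL26] prove information-theoretic lower bounds for exact simulation of RAPPOR reports. For a fixed number of marked positions these are at most logarithmic in the report length.

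The closest computational lower bounds concern channel simulation. Agustsson and Theis [AT20] and Flamich and Wells [FW24] rule out a general polynomial-time simulator unless $\mathsf{RP}=\mathsf{NP}$, and Liu et al. cite the former as evidence against fast compression of private mechanisms. The distributions in those proofs are already hard to sample, so they say nothing about efficient randomizers. The exponential bounds of [BP23, GF24] apply to algorithms that select one of a sequence of independent proposals. Our bounds apply to efficiently samplable randomizers and arbitrary schemes, and they allow messages almost as long as the report.

We use several ideas from cryptography. Hiding the rank of a matrix in the exponent goes back to [NR97, PW08]. Our switch to rank one follows the pattern of hash proof systems [CS02]. It is closest in spirit to incompressible encryption [GWZ22], especially the rate-one construction from hash proof systems in [BDD22]. The additional requirement here is that the incompressible message be differentially private without any assumption. Rerandomization of ciphertexts has been combined with differential privacy in [BGH+23, FMRT25]. Lemma 4.2 is a variant of the bounded-communication lower bound for learning parities of Steinhardt, Valiant and Wager [SVW16].

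Section 5.1 adapts the standard reduction from DDH to the double pairing problem [AFGHO10]. Section 5.2 uses punctured programming [SW14] and a shifted pseudo-random function as in [WW25]. Ilango and Lombardi [IL25] use obfuscation to derive optimally secure primitives from worst-case hardness of satisfiability. Section 6 combines oblivious sampling [EGL85] with a standard amplification step [CK88]. Haitner et al. [HMSTY25] derive oblivious transfer from a different privacy primitive, computationally private inner product.

## 2 Preliminaries

We write $x\sim S$ for a uniform draw from $S$, $\log$ for the base-two logarithm, $\mathrm{TV}$ for total variation distance, and $|a|_+$ for $\max\{a,0\}$. Running time means the size of a randomized circuit that can draw uniform integers from any range. Two random variables are *$(T,\beta)$-indistinguishable* if the acceptance probabilities of every time-$T$ test on them differ by at most $\beta$. In each statement, $T^+$ denotes $T$ plus a fixed polynomial in the size parameters of that statement, such as $n$, $d$ and $\log p$.

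**Definition 2.1.** An algorithm $\mathcal R\colon X\to Y$ is an *$\varepsilon$-DP local randomizer* if $\Pr[\mathcal R(x)=y]\le e^\varepsilon\Pr[\mathcal R(x')=y]$ for all $x,x'\in X$ and $y\in Y$. Its *density ratio* relative to a distribution $\rho$ is $\pi_x(y)=\Pr[\mathcal R(x)=y]/\rho(y)$.

This is replacement privacy. The randomizers we construct also have $\pi_x\in[e^{-\varepsilon},e^\varepsilon]$ for uniform $\rho$, which is deletion privacy in the terminology of [FT21].

**Definition 2.2.** An *$\ell$-bit compression scheme* consists of a random string $\omega$ independent of the input, an encoder $C(x,\omega)\in\{0,1\}^\ell$, and a decoder with values in $Y$. Its output is $\tilde{\mathcal R}(x)=\mathrm{Dec}(C(x,\omega),\omega)$, and its running time is that of $\tilde{\mathcal R}$.

We do not require the scheme to be private, so all coins can be included in $\omega$. The scheme of [FT21] guarantees that $\tilde{\mathcal R}(x)$ and $\mathcal R(x)$ are indistinguishable for every $x$. The test may therefore depend on $x$.

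**Groups and hidden rank.** Let $\mathbb G$ be a group of odd prime order $p$ with generator $g$ and operations computable in time $\mathrm{poly}(\log p)$. For a vector or matrix $M$ over $\mathbb F_p$, the notation $g^M$ is entrywise.

**Definition 2.3.** DDH is *$(T,\beta)$-hard* in $\mathbb G$ if $(g^a,g^b,g^{ab})$ and $(g^a,g^b,g^c)$ are $(T,\beta)$-indistinguishable for $a,b,c\sim\mathbb F_p$. The *DDH assumption* for a sequence of groups with $\log p=\Theta(\lambda)$ says that for every polynomial $T(\lambda)$ this holds with negligible $\beta$.

Throughout, $d\ge2$. A *random rank-one matrix* is $uv^\top$, where $v\sim\mathbb F_p^d\setminus\{0\}$, $u_1=1$, and $u_2,\dots,u_d\sim\mathbb F_p$, all independently. We abbreviate
$$\eta:=d(\beta+2/p).$$
The following lemma is standard [NR97, PW08].

**Lemma 2.4.** If DDH is $(T^+,\beta)$-hard, then $g^M$ for a uniform invertible $d\times d$ matrix $M$ is $(T,\eta)$-indistinguishable from $g^M$ for a random rank-one matrix $M$.

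*Proof.* Let $H_i$ be the distribution in which the first row is $v\sim\mathbb F_p^d$, rows $2,\dots,i$ are independent uniform multiples of $v$, and the other rows are uniform. A uniform matrix is singular with probability at most $\sum_{j\ge1}p^{-j}\le2/p$. So $H_1$ is within $2/p$ of the invertible distribution. Also $H_d$ is within $p^{-d}$ of the rank-one distribution.

Given $(g^a,g^b,g^c)$, draw $s,t\sim\mathbb F_p^d$. In the exponent, set row $1$ to $bs+t$ and row $i+1$ to $cs+at$, and generate the other rows as in $H_i$. If $c=ab$, the result is $H_{i+1}$. Otherwise the map $(s,t)\mapsto(bs+t,cs+at)$ is a bijection, and the result is $H_i$. Each step thus costs at most $\beta+1/p$, and the total is at most $(d-1)(\beta+1/p)+3/p\le\eta$. ∎

## 3 PI-RAPPOR in the Exponent

In the generalized PI-RAPPOR algorithm [FT21, Appendix A], an item is a vector $z\in\mathbb F_p^d$. A report is an affine function $\phi=(\phi_0,\phi')\in\mathbb F_p\times\mathbb F_p^d$, drawn uniformly except that its value $\phi(z)=\phi_0+\langle\phi',z\rangle$ is biased toward a fixed set. To sample such a function one does not need $z$. A basis for the affine functions that vanish at $z$ suffices. The basis is used only through linear combinations, so it can be given in the exponent.

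For a $d\times d$ matrix $M$ define
$$x(M,z):=g^{(-Mz\,\mid\,M)}\in\mathbb G^{d\times(d+1)},\qquad X:=\{x(M,z): M\text{ invertible},\ z\in\mathbb F_p^d\}.$$
Each $x\in X$ determines its *item* $z$. The report space is $Y=\mathbb G^{d+1}$. Given a report $y=g^\phi$ and any $z$, the server can compute
$$y(z):=y_0\prod_{j=1}^d y_j^{z_j}=g^{\phi(z)}.$$
Fix a set $F\subset\mathbb G$ of density $\alpha_0\in(0,1/2)$.

> **Algorithm 1: PI-RAPPOR in the exponent**
>
> **Input:** $x=x(M,z)\in X$.
> 1. With probability $1/2$ draw $h\sim F$. Otherwise draw $h\sim\mathbb G\setminus F$.
> 2. Draw $r\sim\mathbb F_p^d$ and compute $y=g^{r^\top(-Mz\mid M)}$ from $x$.
> 3. Replace $y_0$ by $hy_0$ and send $y$.

The privacy and variance are exactly those of PI-RAPPOR.

**Lemma 3.1.** Algorithm 1 is $\varepsilon$-DP for $e^\varepsilon=(1-\alpha_0)/\alpha_0$. If $x$ has item $z$, its density ratio relative to the uniform distribution is
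$$\pi_x(y)=\begin{cases}1/(2\alpha_0)&\text{if }y(z)\in F,\\ 1/(2(1-\alpha_0))&\text{otherwise.}\end{cases}$$
If $n$ users send reports $y^1,\dots,y^n$ and $n_z$ of them have item $z$, then
$$\tilde n_z:=\sum_{i=1}^n\frac{\mathbf 1[y^i(z)\in F]-\alpha_0}{1/2-\alpha_0}$$
has mean $n_z$ and variance $n_z+4ne^\varepsilon/(e^\varepsilon-1)^2$.

*Proof.* Write the report as $g^\phi$. Since $M$ is invertible, $\phi'=M^\top r$ is uniform, and it is independent of $y(z)=h$. The pair $(\phi',y(z))$ determines the report. This gives the formula for $\pi_x$, and hence privacy.

For $z'\ne z$, the value $\phi(z')=\phi(z)+\langle\phi',z'-z\rangle$ is uniform. So the $i$-th indicator has mean $1/2$ if user $i$ holds the queried item, and mean $\alpha_0$ otherwise. The estimate is therefore unbiased. Since $1/4-\alpha_0(1-\alpha_0)=(1/2-\alpha_0)^2$, its variance is $n_z+n\alpha_0(1-\alpha_0)/(1/2-\alpha_0)^2$. Now substitute $\alpha_0=1/(e^\varepsilon+1)$. ∎

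To get an efficient algorithm for a prescribed constant $\varepsilon$, let $\mathbb G$ be the group of quadratic residues modulo a safe prime $q=2p+1$. Since $-1$ is a non-residue, the labeling $h\mapsto\min\{h,q-h\}$ is a bijection onto $\{1,\dots,p\}$, efficient in both directions. Let $F$ consist of the elements with labels at most $\lceil p/(e^\varepsilon+1)\rceil$. Algorithm 1 is then $\varepsilon$-DP and runs in time $\mathrm{poly}(d,\log p)$. The rounding changes the variance by a factor $1+O_\varepsilon(1/p)$. Written as one number in base $p$, a report takes $N=\lceil(d+1)\log p\rceil$ bits.

## 4 Frequency Estimation

We now show that every efficient protocol for this problem needs almost as much communication as Algorithm 1.

In an *$\ell$-bit frequency oracle*, $n$ users and a server share randomness and write on a common blackboard, one bit at a time. The randomness and the contents of the board determine who writes next and when the protocol ends. Each user writes at most $\ell$ bits, and the server may write any amount. Afterwards the server receives a query $z$ and outputs an estimate of $n_z$. The running time is the total over all parties. The protocol can be run on arbitrary matrices of group elements, and we enforce the limit of $\ell$ bits there too by stopping if it would be exceeded.

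For users who can compute discrete logarithms, one bit suffices. Such a user recovers $z$ and applies randomized response to a public pairwise-independent hash bit of $z$. This gives error $O_\varepsilon(\sqrt n)$ per query.

We first prove an unconditional lower bound for users who each know a single equation. Let $\Omega=(\mathbb F_p^d\setminus\{0\})\times\mathbb F_p$. Let $Q$ be the uniform distribution on $\Omega$, and let $P_z$ be uniform on the pairs $(v,w)\in\Omega$ with $\langle v,z\rangle=w$.

**Lemma 4.1.** For every nonempty $A\subseteq\Omega$,
$$\mathbb E_{z\sim\mathbb F_p^d}\left[\left(\frac{P_z(A)}{Q(A)}-1\right)^2\right]\le\frac{p^{1-d}}{Q(A)}.$$

*Proof.* Let $m_z$ be the number of equations in $A$ that $z$ satisfies. Then $P_z(A)/Q(A)=p\,m_z/|A|$, which has mean $1$.

Consider the events that $z$ satisfies $(v,w)$ and that it satisfies $(v',w')$. They are independent if $v,v'$ are linearly independent. They are identical if $(v',w')$ is one of the $p-1$ nonzero multiples of $(v,w)$, and then their covariance is $(p-1)/p^2$. In the remaining case they are disjoint and have negative covariance. Thus $\mathrm{Var}[m_z]\le|A|(p-1)^2/p^2$. The expectation in the lemma is therefore at most
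$$\frac{(p-1)^2}{|A|}=\frac{(p-1)^2}{p(p^d-1)\,Q(A)}\le\frac{p^{1-d}}{Q(A)}.\qquad∎$$

**Lemma 4.2.** Consider a blackboard protocol in which $n$ users have inputs in $\Omega$ and write at most $\ell$ bits each. Let $\Pi_z$ and $\Pi_\emptyset$ be the joint distributions of the randomness and the transcript when the inputs are drawn independently from $P_z$ and from $Q$, respectively. Then
$$\mathbb E_{z\sim\mathbb F_p^d}\,\mathrm{TV}(\Pi_z,\Pi_\emptyset)\le n\sqrt{2^\ell p^{1-d}}.$$

*Proof.* It suffices to prove the bound for each value of the randomness, so assume that the protocol is deterministic. The inputs that produce a transcript $\tau$ form a product set $A_1^\tau\times\dots\times A_n^\tau$. Hence
$$\frac{\Pi_z(\tau)}{\Pi_\emptyset(\tau)}=\prod_{i=1}^n\Lambda_i,\qquad \Lambda_i:=\frac{P_z(A_i^\tau)}{Q(A_i^\tau)}.$$
For nonnegative numbers, $1-\prod_i\Lambda_i\le1-\prod_i\min\{\Lambda_i,1\}\le\sum_i|1-\Lambda_i|$. Take $\tau$ from $\Pi_\emptyset$, independently of $z$. By Cauchy–Schwarz and Lemma 4.1,
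$$\mathbb E_z\mathrm{TV}(\Pi_z,\Pi_\emptyset)=\mathbb E_{\tau,z}\Big|1-\prod_i\Lambda_i\Big|_+\le\sum_{i=1}^n\sqrt{p^{1-d}\;\mathbb E_\tau\frac1{Q(A_i^\tau)}}.$$

Now fix the inputs of all users other than $i$. The transcript is determined by the bits that user $i$ writes, so at most $2^\ell$ transcripts can occur. Each such $\tau$ occurs exactly when the input of user $i$ lies in $A_i^\tau$, which has probability $Q(A_i^\tau)$. The conditional expectation of $1/Q(A_i^\tau)$ is thus the number of these transcripts, which is at most $2^\ell$. ∎

Combining this with Lemma 2.4 gives our main result.

**Theorem 4.3.** Suppose that DDH is $(T^+,\beta)$-hard in $\mathbb G$. For every $\ell$-bit frequency oracle with $n$ users and running time $T$, there are a dataset in $X^n$ and a query on which its error is at least $n/2$ with probability at least
$$\frac12-n\eta-n\sqrt{2^\ell p^{1-d}}.$$

*Proof.* Consider two experiments. In both, the query $z$ is uniform and user $i$ holds $x(M_i,z_i)$, for independent uniform invertible matrices $M_i$. In Experiment 1 every $z_i$ equals $z$. In Experiment 0 the $z_i$ are uniform and independent of each other and of $z$. Let $\sigma_1$ and $\sigma_0$ be the probabilities that the estimate is at least $n/2$.

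Replace the matrices $M_i$, one at a time, by independent random rank-one matrices $u_iv_i^\top$. A test that is given $g^{M_i}$ can choose the query, the items and the other matrices itself. It can then compute $g^{-M_iz_i}$ and run the protocol. By Lemma 2.4, the $n$ replacements change each of $\sigma_0,\sigma_1$ by at most $n\eta$.

User $i$ now holds $g^{u_i(-w_i\,\mid\,v_i^\top)}$, where $w_i=\langle v_i,z_i\rangle$. The vectors $u_i$ are independent of everything else, so we may regard them as part of the protocol's randomness. We obtain a protocol with inputs $(v_i,w_i)\in\Omega$. Given $z$, these inputs are independent. They have distribution $P_z$ in Experiment 1 and $Q$ in Experiment 0. Applying Lemma 4.2 and returning to the original experiments,
$$\sigma_1-\sigma_0\le2n\eta+n\sqrt{2^\ell p^{1-d}}.$$

In Experiment 1 the true count is $n$. In Experiment 0 it is zero except with probability at most $np^{-d}$. The probabilities of an error of at least $n/2$ in the two experiments therefore sum to at least $(1-\sigma_1)+\sigma_0-np^{-d}$. One of them is at least half of this. The theorem follows by averaging over the dataset and query, since $p^{-d}\le\sqrt{2^\ell p^{1-d}}$. ∎

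**Corollary 4.4.** Assume DDH for quadratic residues modulo safe primes, and fix constants $\varepsilon>0$ and $\gamma\in(0,1)$. For a suitable $d=\mathrm{poly}(\lambda)$, both of the following hold.

1. Algorithm 1 gives a polynomial-time, non-interactive $\varepsilon$-DP frequency oracle with $N$-bit reports and root mean squared error $O_\varepsilon(\sqrt n)$ on every query.
2. Every polynomial-time frequency oracle with $n\le\mathrm{poly}(\lambda)$ users and at most $N-N^\gamma$ bits per user has error at least $n/2$, on some dataset and query, with probability at least $1/2-\lambda^{-\omega(1)}$.

*Proof.* Choose $d$ so that $N^\gamma\ge3\log p+1$. Then $N-N^\gamma\le(d-2)\log p$, so $2^\ell p^{1-d}\le1/p$. Apply Lemma 3.1 and Theorem 4.3. ∎

**Remark 4.5.** The domain $X$ contains all but a $2/p$ fraction of the matrices in $\mathbb G^{d\times(d+1)}$, but a client cannot efficiently check membership in it. Given a common reference string, the domain can be extended to all strings. Use a non-interactive proof system that is perfectly sound and multi-theorem computational zero-knowledge [GOS12]. Attach to each input a proof that it lies in $X$, and send a uniform report if verification fails. Soundness and Lemma 3.1 give privacy on every string. The lower bound persists for protocols that receive a random reference string as input. Indeed, simulating the reference string and the proofs changes $\sigma_0$ and $\sigma_1$ negligibly. The simulator's trapdoor can then be placed in the shared randomness, which gives a protocol for the original inputs.

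## 5 Randomizers with Computable Densities

We next give the client an efficient algorithm for the exact density ratio. With an exponentially strong PRG, the scheme of [FT21] now applies. If sampling and density evaluation take time $S$, it fools tests of time $\mathrm{poly}(S)$ using $O(\varepsilon+\log S)$ bits and time $e^\varepsilon\,\mathrm{poly}(S)$.

The lower bounds in this section are for compression schemes as in Definition 2.2. The distinguishing test simply checks that the decoded report is nondegenerate and has density ratio greater than one. We will use the following fact. If $V\subseteq\mathbb F_p^d$ has at most $2^\ell$ elements and is independent of $v\sim\mathbb F_p^d\setminus\{0\}$, then
$$\Pr[V\text{ contains a nonzero multiple of }v]\le2^\ell\,\frac{p-1}{p^d-1}\le2^\ell p^{1-d}.\tag{1}$$

### 5.1 A lower bound from pairings

Let $\mathbb G_1,\mathbb G_2$ be groups of order $p$, with generators $g_1,g_2$ and an efficient nondegenerate bilinear map $\hat e$. The SXDH assumption is that DDH holds in both groups.

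Run Algorithm 1 in $\mathbb G_1$ with $F=\{1\}$, so that $e^\varepsilon=p-1$. Extend the input to $x=(x(M,z),\,g_2^z)$. The randomizer ignores the new component. But the client can use it to evaluate $\pi_x$ exactly on every report, because
$$y(z)=1\iff\hat e(y_0,g_2)\prod_{j=1}^d\hat e(y_j,g_2^{z_j})=1.$$
Let $D_x$ be the test that accepts $y=g_1^\phi$ if $\phi(z)=0$ and $\phi'\ne0$. It is efficiently computable from $x$ and $y$, and it accepts $\mathcal R(x)$ with probability $(1-p^{-d})/2$.

**Theorem 5.1.** Suppose that DDH is $(T^+,\beta)$-hard in $\mathbb G_1$ and in $\mathbb G_2$. For every $\ell$-bit compression scheme with running time $T$, and a uniformly random input $x$,
$$\Pr[D_x(\tilde{\mathcal R}(x))=1]\le(d+1)(\beta+2/p)+2^\ell p^{1-d}.$$

*Proof.* By Lemma 2.4 in $\mathbb G_1$, replacing $M$ by a random rank-one matrix $uv^\top$ changes the probability by at most $\eta$. Write the decoded report as $y=g_1^\phi$. Given $\omega$, the decoder has at most $2^\ell$ possible outputs, and $\omega$ is independent of $v$. By (1), $\phi'$ is a nonzero multiple of $v$ with probability at most $2^\ell p^{1-d}$. It remains to bound by $\beta+2/p$ the probability of the event
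$$E:\qquad\phi(z)=0\ \text{ and }\ \phi'\notin\mathrm{span}(v).$$

We build a DDH test for $\mathbb G_2$. Given $(g_2^a,g_2^b,g_2^c)$, draw $u$ and $v$. Then draw $s\sim\mathbb F_p^d$ and $t\sim v^\perp$, and implicitly set $z=s+at$. We can compute $g_2^z$ from $g_2^a$, and we know $\langle v,z\rangle=\langle v,s\rangle$. So we can form the input and run the scheme. The vector $z$ is uniform given $(a,t,u,v)$. Hence the input has the correct distribution, and $t$ is still uniform on $v^\perp$ given $(u,v,z,\omega)$.

From the output $y$ compute
$$h=\prod_{j=1}^dy_j^{t_j}=g_1^{\langle\phi',t\rangle},\qquad h'=y(s)^{-1}=g_1^{-\phi(s)}.$$
Since $\phi(z)=\phi(s)+a\langle\phi',t\rangle$, the condition $\phi(z)=0$ is equivalent to $h'=h^a$. If $\phi'\notin\mathrm{span}(v)$, then $\langle\phi',t\rangle$ is uniform. Thus the event $E'$ that $h\ne1$ and $h'=h^a$ satisfies $\Pr[E']\ge\Pr[E]-1/p$.

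The test accepts if
$$h\ne1,\qquad\hat e(h',g_2)=\hat e(h,g_2^a),\qquad\hat e(h',g_2^b)=\hat e(h,g_2^c).$$
This happens exactly when $E'$ holds and $c=ab$. The event $E'$ does not depend on $b$ or $c$, so the advantage of the test is $(1-1/p)\Pr[E']$. It follows that $\Pr[E']\le\beta+1/p$ and $\Pr[E]\le\beta+2/p$. ∎

A report has $d+1$ group elements. Under SXDH, every polynomial-time scheme with at most $(d-2)\log p$ bits is therefore distinguished from $\mathcal R$, on some input, with advantage $1/2-\lambda^{-\omega(1)}$. If DDH in both groups is $(p^{\Omega(1)},p^{-\Omega(1)})$-hard and $d=\mathrm{poly}(\log p)$, the same holds for all schemes up to time $e^{\Omega(\varepsilon)}$.

### 5.2 The tight exponent

Discrete logarithms can be computed in time about $\sqrt p$, so the previous argument cannot go beyond $e^{\varepsilon/2}$. To reach $e^\varepsilon$ we make $\varepsilon$ independent of the size of the group. We return to the groups of Section 3 and use two further primitives, both with security parameter $\kappa$.

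- An *indistinguishability obfuscator* $\mathrm{Obf}$ efficiently maps a circuit to a random circuit that computes the same function. It is $(T,\beta')$-secure if the obfuscations of any two equivalent circuits of equal size are $(T,\beta')$-indistinguishable.
- A *puncturable pseudo-random function* (PRF) is an efficient family $f_K\colon\mathbb G^d\to\{0,1\}^k$. From $K$ and a point $y$ one can efficiently derive a key $K\{y\}$ that evaluates $f_K$ at all other points. It is $(T,\beta')$-secure if, for every $y$, the pair $(K\{y\},f_K(y))$ is $(T,\beta')$-indistinguishable from $K\{y\}$ together with an independent uniform string.

An assumption holds *subexponentially* if it holds with time $2^{\kappa^{\Omega(1)}}$ and advantage $2^{-\kappa^{\Omega(1)}}$, with $\log p$ in place of $\kappa$ for DDH. See [SW14, JLS21] for background and constructions.

For a matrix $M$ and a function $f\colon\mathbb G^d\to\{0,1\}^k$, let $P[M,f]$ be the following circuit with two modes. It uses $M$ only through $g^M$, and it rejects malformed arguments.

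- $\mathrm{sample}(r)$ returns $(y,f(y))$, where $y=g^{M^\top r}$.
- $\mathrm{test}(y,w)$ returns $1$ if and only if $w=f(y)$.

The inputs of our randomizer are the circuits $x$, of a fixed size, that are equivalent to $P[M,f]$ for some invertible $M$ and some $f$.

> **Algorithm 2: A randomizer with a density test**
>
> **Input:** a circuit $x$ as above.
> 1. Draw $r\sim\mathbb F_p^d$ and let $(y,w)=\mathrm{sample}(r)$.
> 2. With probability $1/2$ replace $w$ by a uniform $k$-bit string.
> 3. Send $(y,w)$.

The component $y$ is uniform. So the density ratio relative to the uniform distribution is $(2^k+1)/2$ if $\mathrm{test}(y,w)=1$, and $1/2$ otherwise. In particular, Algorithm 2 is $\varepsilon$-DP with $e^\varepsilon=2^k+1$.

Let $D_x$ accept $(y,w)$ if $y\ne g^0$ and $\mathrm{test}(y,w)=1$. It accepts $\mathcal R(x)$ with probability at least $(1-p^{-d})/2$. Given a size bound $s$, the hard input is $x=\mathrm{Obf}(P[M,f_K])$, for a uniform invertible $M$ and a random key $K$. Before obfuscation, the circuit is padded to the size of the largest circuit in the proof below. That size is polynomial in $s,k,d,\log p$ and $\kappa$.

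**Theorem 5.2.** Suppose that DDH is $(T^+,\beta)$-hard and that the obfuscator and the PRF are $(T^+,\beta')$-secure. Consider an $\ell$-bit compression scheme with running time $T$ for which $D_x$ accepts $\tilde{\mathcal R}(x)$ with probability $\sigma$ on the hard input. Then there is a time-$T^+$ algorithm that, given any size-$s$ circuit $\Psi$ on $k$ variables with exactly one satisfying assignment, finds that assignment with probability at least
$$\sigma-\eta-5p^d\beta'-2^\ell p^{1-d}.$$

*Proof.* Let $w^*$ be the satisfying assignment. We change the distribution of $x$ in three stages and track the probability that $D_x$ accepts $\tilde{\mathcal R}(x)$. This event is an efficient test of $x$ alone.

First replace $M$ by a random rank-one matrix $uv^\top$, at cost $\eta$. Every $y$ returned by $\mathrm{sample}$ now lies on the line $L=\{g^{cv}:c\in\mathbb F_p\}$. Membership in $L$ is efficiently decidable given $v$, by checking that $y_i^{v_j}=y_j^{v_i}$ for all $i,j$.

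Second, draw an independent key $K'$ and replace $f_K$ by
$$f(y)=\begin{cases}f_K(y)&y\in L,\\ f_{K'}(y)\oplus w^*&y\notin L.\end{cases}$$
To justify this, order $\mathbb G^d$ lexicographically, and consider circuits that use $f$ below a threshold and $f_K$ elsewhere. The circuit with the lowest threshold is equivalent to the current one, so passing to it costs $\beta'$. Moving the threshold past a point of $L$ does not change the function and also costs $\beta'$. Moving it past a point $y^*\notin L$ takes four steps, each of cost $\beta'$:

1. Puncture both keys at $y^*$ and hard-wire the value $f_K(y^*)$. The function is unchanged.
2. Replace the hard-wired value by a uniform string, using PRF security for $K$.
3. Replace it by $f_{K'}(y^*)\oplus w^*$, using PRF security for $K'$.
4. Restore the keys and advance the threshold. The function is unchanged.

In these reductions $u$, $v$ and $w^*$ are fixed as advice. The stage costs at most $(4p^d+1)\beta'$.

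Third, rewrite the circuit. Let $\mathrm{sample}$ use $f_K$. Let $\mathrm{test}(y,w)$ check that $w=f_K(y)$ when $y\in L$, and return $\Psi(w\oplus f_{K'}(y))$ when $y\notin L$. The function is unchanged, because $\mathrm{sample}$ only reaches $L$ and $w^*$ is the only satisfying assignment. This costs another $\beta'$.

The last circuit can be built from $\Psi$ without knowing $w^*$. Our algorithm builds it, obfuscates it, runs the scheme to obtain $(y,w)$, and outputs $w\oplus f_{K'}(y)$. The test $D_x$ accepts with probability at least $\sigma-\eta-5p^d\beta'$. By (1), the probability that $y\in L\setminus\{g^0\}$ is at most $2^\ell p^{1-d}$. Whenever $D_x$ accepts and $y\notin L$, the output satisfies $\Psi$. ∎

**Corollary 5.3.** Assume that DDH, obfuscation and puncturable PRFs are subexponentially secure, and fix $\gamma\in(0,1)$. For all $s\ge k\ge1$ there is an $\varepsilon$-DP randomizer with $N$-bit reports, $e^\varepsilon=2^k+1$ and $\varepsilon\le N^\gamma$, that has the following properties.

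1. Sampling and exact evaluation of the density ratio take time $\mathrm{poly}(s)$.
2. Suppose that it has an $(N-N^\gamma)$-bit compression scheme with running time $T$ such that, for every $x$, the test $D_x$ distinguishes $\tilde{\mathcal R}(x)$ from $\mathcal R(x)$ with advantage at most $1/4$. Then satisfiability of size-$s$ circuits on $k$ variables can be decided in time $T\cdot\mathrm{poly}(s)$.

*Proof.* Adding random parity constraints to a satisfiable circuit leaves exactly one solution with probability $\Omega(1/k)$ [VV86]. This adds no variables and gives a circuit of size $s'=s+O(k^2)$. Use Algorithm 2 with size bound $s'$, so that $N=\lceil d\log p\rceil+k$.

We may assume that $T\le2^k$, since otherwise exhaustive search suffices, and that $s$ is large. Choose $\log p=\mathrm{poly}(s)$, at least $s$, so that DDH is $(2^{2s},2^{-s})$-hard. Then choose $d=\mathrm{poly}(s)$ so that $N^\gamma\ge2\log p+k+1$. Finally choose $\kappa=\mathrm{poly}(s)$ so that the other primitives are $(2^{2s},p^{-d-1})$-secure.

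Now $\sigma\ge1/4-p^{-d}$ and $\ell\le(d-2)\log p$. By Theorem 5.2, a unique solution is found with probability at least $1/5$. Repeating $O(k)$ times with fresh parity constraints and checking the candidates decides satisfiability. ∎

In particular, compressing these randomizers in time $e^{(1-\delta)\varepsilon}\mathrm{poly}(s)$ would solve general circuit satisfiability in time $2^{(1-\delta)k}\mathrm{poly}(s)$. It would give the same speedup for exhaustive key search against every cipher.

## 6 Incompressibility Implies Oblivious Transfer

The single-user case of Theorem 4.3 has the following form. A polynomial-time sampler $\mathrm{Gen}$ outputs an input $x\in X$ together with a matching query $z$. The user sends one message, and the server, given a query, accepts or rejects. Define the *advantage* of a protocol as its acceptance probability on $(x,z)$ minus that on $(x,z')$, where $z'$ comes from an independent run of $\mathrm{Gen}$. Algorithm 1 has constant advantage. The proof of Theorem 4.3 shows that efficient protocols with short messages have negligible advantage. We show that any such gap implies oblivious transfer, even if it is only known for one-bit messages.

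In oblivious transfer, a sender holds $b_0,b_1\in\{\pm1\}$ and a receiver holds $c\in\{0,1\}$. The receiver must obtain $b_c$ except with negligible probability. We consider parties who follow the protocol. We require that the sender's views for the two values of $c$ be negligibly close in total variation distance. We also require that the receiver's views for the two values of $b_{1-c}$ be computationally indistinguishable.

Let $\mathcal R$ be an efficient $\varepsilon$-DP randomizer and let $D(z,y)\in\{0,1\}$ be an efficient decision rule. Suppose that together they have advantage at least $\alpha$. Let $\rho$ be the distribution of $\mathcal R(x')$ for a fresh input $x'$ from $\mathrm{Gen}$, and let $\rho(\omega)$ be the sample produced from coins $\omega$. Privacy implies that $\pi_x\le e^\varepsilon$ relative to $\rho$.

Define a random sign $A(z,y)$ as follows. Draw a fresh query $z'$, and output $D(z,y)-D(z',y)$ if this is nonzero and a uniform sign otherwise. For $(x,z)$ from $\mathrm{Gen}$,
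$$\mathbb E[A(z,\mathcal R(x))]\ge\alpha,\qquad\mathbb E[A(z,y)]=0\ \text{ for every fixed }y.\tag{2}$$

**Lemma 6.1.** Suppose that every polynomial-time one-bit protocol with shared randomness has negligible advantage. Then $(x,\omega,A(z,\rho(\omega)))$ is computationally indistinguishable from $(x,\omega,U)$, where $U$ is an independent uniform sign.

*Proof.* Let $B$ be an efficient test. Let $\Delta$ be its acceptance probability on the first distribution minus that on the second; by complementing $B$ we may assume $\Delta\ge0$. Let the sign $C(x,\omega)$ equal $B(x,\omega,1)-B(x,\omega,-1)$ if this is nonzero, and let it be uniform otherwise. Then $\mathbb E[C(x,\omega)A(z,\rho(\omega))]=2\Delta$.

Consider the protocol in which $\omega$ is shared, the user sends $C(x,\omega)$, and the server accepts if this equals $A(z,\rho(\omega))$. On a matching query it accepts with probability $1/2+\Delta$. On an independent query it accepts with probability $1/2$, by (2). So $\Delta$ is negligible. ∎

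Thus a user knows something about the sign $A$ of a true report, and nothing about the sign of a sample from $\rho$. By privacy, a few true reports can be hidden among many such samples. Set
$$\mu=\lceil\lambda/\alpha^2\rceil,\qquad m=\lceil8e^\varepsilon\mu^2\rceil,\qquad\theta=\mu/m.$$

> **Algorithm 3: Oblivious transfer with weak receiver privacy**
>
> 1. The sender draws independent pairs $(x_{ij},z_{ij})$ from $\mathrm{Gen}$, for $i\in\{0,1\}$ and $1\le j\le m$, and sends all $x_{ij}$.
> 2. The receiver marks each position $(c,j)$ independently with probability $\theta$. It sends $y_{ij}=\mathcal R(x_{ij})$ at marked positions and a fresh sample $y_{ij}=\rho(\omega_{ij})$ at all others.
> 3. The sender sends $b_i\cdot A(z_{ij},y_{ij})$ for every position.
> 4. The receiver outputs the majority of the signs at the marked positions.

**Theorem 6.2.** Suppose that a polynomial-time $\varepsilon$-DP randomizer with $\varepsilon=O(\log\lambda)$, together with a polynomial-time decision rule, has advantage at least $\alpha=1/\mathrm{poly}(\lambda)$. Suppose also that every polynomial-time one-bit protocol with shared randomness has negligible advantage. Then there is a three-message oblivious transfer protocol in the above sense.

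*Proof.* Algorithm 3 runs in polynomial time. At least $\mu/2$ positions are marked, except with probability $e^{-\mu/8}$. Given the marks, the signs $A$ at these positions are independent and have mean at least $\alpha$. By Hoeffding's inequality the output is then wrong with probability at most $e^{-\alpha^2\mu/4}\le e^{-\lambda/4}$.

The receiver's view depends on $b_{1-c}$ only through the positions with $i=1-c$. There it consists of $m$ independent, efficiently samplable triples $(x,\omega,b_{1-c}A(z,\rho(\omega)))$. By Lemma 6.1 and a hybrid argument, their last coordinates can be replaced by uniform signs. So $b_{1-c}$ is hidden.

Next fix the sender's coins. Each $y_{cj}$ has distribution $(1-\theta)\rho+\theta\mathcal R(x_{cj})$. Its KL divergence from $\rho$ is at most its $\chi^2$ divergence, which is
$$\theta^2\,\mathbb E_\rho\big[(\pi_{x_{cj}}-1)^2\big]\le\theta^2e^\varepsilon.$$
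By Pinsker's inequality, the receiver's message is within $\sqrt{m\theta^2e^\varepsilon/2}\le1/4$ of $\rho^{\otimes2m}$. So the distributions $V_0,V_1$ of the sender's view for $c=0,1$ satisfy $\mathrm{TV}(V_0,V_1)\le1/2$.

To make this distance negligible, run $\lambda$ copies in parallel. The receiver uses uniform choice bits $c_1,\dots,c_\lambda$ with XOR equal to $c$. The sender draws uniform signs $r_1,\dots,r_\lambda$ with product $b_0$, and uses the inputs $(r_t,r_tb_0b_1)$ in copy $t$. The chosen inputs are uniform subject to having product $b_c$. The other inputs are hidden, by a hybrid argument over the copies. Finally, the distributions of the sender's view for $c=0$ and $c=1$ now differ by the signed measure $2^{1-\lambda}(V_0-V_1)^{\otimes\lambda}$. Their distance is therefore $\mathrm{TV}(V_0,V_1)^\lambda\le2^{-\lambda}$. ∎

Equivalently, if oblivious transfer does not exist, every such randomizer can be replaced by an efficient one-bit protocol with inverse-polynomial advantage for infinitely many $\lambda$. Applying randomized response makes that bit $\varepsilon$-DP and multiplies the advantage by $(e^\varepsilon-1)/(e^\varepsilon+1)$.
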